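# Separation and Stable Recovery of Short Frequency Blocks on Equispaced Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every DFT length $s\ge B$ keeps the frequencies in one interval of length $B$ apart, whatever the bandwidth $N$. We ask when a length of order $B$ does the same for several intervals. Let $L=3+\log(N/B)$, and fix $n\ge1$ and $\varepsilon>0$. If $B\ge C(n,\varepsilon)L(\log L)^{1+\varepsilon}$, then any $n$ intervals are separated by a length $\mathcal O(n^2B)$ from an explicit list of $\mathcal O_n(L)$ lengths. If $L\to\infty$ and $B=o(L\log L/\log\log L)$, lengths $\mathcal O(B)$ fail already for two intervals. The list yields a deterministic sparse FFT for functions with $n$ frequency blocks, whose error is at most $23\sqrt n$ times the root mean square noise. In the first range of $B$ it takes $\mathcal O_n(BL)$ samples on unshifted equispaced grids and $\mathcal O_n(BL\log B)+L^{\mathcal O_n(1)}$ operations. For fixed $n$, no nonadaptive scheme with bounded noise amplification uses $o(BL)$ samples. In the second range, equispaced grids of total length $\mathcal O(BL)$ cannot have bounded noise amplification.

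**Keywords.** deterministic sparse FFT, short frequency support, aliasing, robust Chinese Remainder Theorem

**AMS Subject Classification.** 65T50, 42A15, 94A20, 11A07, 11K60

## 1 Introduction

The DFT of $s$ equidistant samples of a periodic function folds its spectrum modulo $s$. The deterministic sparse FFT of Iwen [8] combines several such folded spectra by the Chinese Remainder Theorem (CRT). Bittens [2] simplified this method for functions whose frequencies lie in one unknown interval of length $B$. Her starting point is that every $s\ge B$ *separates* such an interval, meaning that no two of its elements are congruent modulo $s$. With
$$L:=3+\log(N/B),$$
where $N$ is the bandwidth, her algorithm uses lengths $st_l$ with small primes $t_l$ and takes $\mathcal O(BL^2/\log L)$ samples. Bittens, Zhang and Iwen [3] treated $n$ intervals. Their Theorem 1.2 uses $\mathcal O(Bn^2\log^4N/\log^2n)$ samples and gives an $\ell^1$ error bound. The method of Plonka and Wannenwetsch [10] needs fewer samples, but chooses them adaptively.

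In this paper we ask whether the starting point of [2] survives for more than one interval. *Is there always a length of order $B$, independent of $N$, that separates two intervals of length $B$?* The question matters for one interval too, since stable recovery requires us to distinguish an interval from each of its distant translates.

The usual CRT argument gives a separating length $\mathcal O(BL)$, see §2.2. Two intervals at distance $k$ are separated by $s$ when $k/s$ is not too close to an integer, so one can also appeal to the distribution of these fractional parts [11]. Vinogradov's method, for instance in the form of [9, Proposition 1.12], gives a length $\mathcal O(B)$ when $B\ge\exp((\log N)^{2/3+\varepsilon})$.

We show that the threshold lies at $B=L(\log L)^{1+o(1)}$. For fixed $n$ and $\varepsilon>0$, suppose that
$$B\ge C(n,\varepsilon)\,L(\log L)^{1+\varepsilon}.\tag{1}$$
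Then any $n$ intervals are separated by a length $\mathcal O(n^2B)$ with an absolute constant. This order is attained when $N\ge n^2B$ (Corollary 3.5). On the other hand, lengths $\mathcal O(B)$ do not suffice for two intervals if $L\to\infty$ and $B=o(L\log L/\log\log L)$ (Theorem 5.3).

Our lengths form an explicit list of size $\mathcal O_n(L)$, and they admit a fast decoder. Under (1) we obtain a sparse FFT for $n$ blocks with $\mathcal O_n(BL)$ samples, whose noise amplification does not depend on $B$ or $N$ (Theorem 4.3). For $n=1$ this lowers the sample bound of [2] by a factor of order $L/\log L$. For fixed $n$, the order $BL$ is optimal among all nonadaptive schemes with bounded noise amplification (Theorem 5.1). As in [2, 3, 8], we use only unshifted equispaced grids. This restriction is a real one. Randomly shifted grids reach the order $BL$ for all $B$ by a simple union bound, whereas unshifted grids cannot do so below the threshold (Theorem 5.3).

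Several ideas come from earlier work. Robust versions of the CRT gain their robustness from a large common divisor of the moduli [12], or from applying this principle in several stages [13]. Our construction also has stages. Its use of primes at iterated logarithmic scales resembles the thin sets of Ajtai, Iwaniec, Komlós, Pintz and Szemerédi [1], and Lemma 3.2 rests on the second moment argument behind the Johnson bound. The decoder calls the CRT list decoding of [5, 7]. A lower bound of order $BL$ was proved in a different noise model by Cevher, Kapralov, Scarlett and Zandieh [6], whose idea of testing with time-localized signals we reuse.

We fix notation in §2 and construct the separating lengths in §3. The algorithm and its analysis follow in §4, and the lower bounds in §5.

## 2 Preliminaries and Technical Background

### 2.1 Preliminaries

Let $1\le B\le N$ be integers and $\Omega_N:=\{-\lceil N/2\rceil+1,\dots,\lfloor N/2\rfloor\}$. An *interval of length $B$* is a set of $B$ consecutive integers. We write $\mathcal F(n,B,N)$ for the set of functions
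$$f(x)=\sum_{\omega\in\Omega_N}c_\omega e^{i\omega x}$$
whose nonzero coefficients lie in a union of $n$ intervals of length $B$ in $\Omega_N$. These intervals, or *blocks*, are unknown and may overlap. We put $\|f\|^2:=\sum|c_\omega|^2$.

For a length $s\in\mathbb N$ let $\mathbf A_s:=(f(2\pi j/s))_{j=0}^{s-1}$. Its DFT, normalized by $1/s$, satisfies
$$\widehat A_s(j)=\sum_{\omega\equiv j\bmod s}c_\omega,\qquad \|f\|_s^2:=\frac1s\sum_{j=0}^{s-1}\Big|f\Big(\frac{2\pi j}s\Big)\Big|^2=\sum_{j\bmod s}|\widehat A_s(j)|^2.$$

**Definition 2.1 (Separation, cf. [2, 8]).** A length $s$ *separates* $\Gamma\subset\mathbb Z$ if reduction modulo $s$ is injective on $\Gamma$.

Given lengths $s_1,\dots,s_K$, we measure functions and noise by the root mean square
$$\|\eta\|_*^2:=\frac1K\sum_{l=1}^K\|\eta\|_{s_l}^2 .$$
The noise $\eta$ may take arbitrary values on each grid. As in [2], the number of samples is counted as $\sum_ls_l$.

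We write $\langle x\rangle:=\operatorname{dist}(x,\mathbb Z)$. Lists may contain repeated entries, and proportions are counted with multiplicity. Arithmetic on complex numbers and on integers with $\mathcal O(\log 2N)$ bits has unit cost.

### 2.2 Lengths with a Common Factor

Suppose that $s\ge2B$ and $s=\mathcal O(B)$. If $st$ fails to separate the union of two blocks at distance $k$, then $|k-js|<B$ for a nonzero multiple $j$ of $t$. The integer $j$ is determined by $k$, so some prime $t=\mathcal O(L)$ gives a separating length. This cannot be improved for fixed $s$, because $k/s$ may be divisible by all small integers.

Similarly, lengths $st_1,\dots,st_K$ cannot detect a translation by $s\cdot\operatorname{lcm}(t_l)$. The least common multiple must therefore be at least of order $N/B$, which forces $\sum t_l$ to be at least of order $L^2/\log L$. To improve on [2] we have to give up the common factor of order $B$.

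### 2.3 Tools

Chebyshev's estimates give absolute constants $c_0,C_0>0$ such that, for $P\ge2$, the set $\mathcal U$ of primes in $(P,2P]$ satisfies
$$c_0P\le|\mathcal U|\log P\le C_0P.\tag{2}$$

We use Dirichlet's theorem in the following form. For real $\alpha_i$ and positive integers $q_i$, there is an integer $1\le j\le\prod q_i$ with $\langle j\alpha_i\rangle\le1/q_i$ for all $i$.

We also need the following consequence of Boneh's list decoding algorithm [5]; see also [7].

**Theorem 2.1.** *For every $\alpha\in(0,1)$ there are $\beta>0$ and a deterministic polynomial-time algorithm with the following property. Its input consists of distinct primes $u$ with product $\Pi$, a residue $r_u$ for each of them, and an integer $2\le X\le\Pi^\beta$. It lists all integers $|z|\le X$ for which the primes $u$ with $z\equiv r_u\bmod u$ have product at least $\Pi^\alpha$.*

## 3 Separation of Several Blocks

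### 3.1 Construction of the Lengths

Fix $\delta=1/d$ with an integer $d\ge1$, and put
$$\delta_0:=\delta/5,\qquad\gamma:=\delta_0/512,\qquad W:=(12/\delta_0)!.$$
The first stage of the construction turns many crude approximations into one accurate approximation.

**Lemma 3.1.** *Let $R\ge4/\delta_0$ be an integer. There is a list $\mathcal A$ of $\lfloor\delta_0^{-2}\log 3R\rfloor+1$ integers in $(R,2R]$ with the following property. If $\operatorname{dist}(x,W^{-1}\mathbb Z)>1/(64R)$, then $\langle ax\rangle\le\gamma$ holds for a proportion at most $2\delta_0$ of the entries $a$.*

*Proof.* Let $E_x:=\{a\in\mathbb Z\cap(R,2R]:\langle ax\rangle\le\gamma\}$. We first show that $|E_x|\le\delta_0R$ for the $x$ in question. Write $x=j/h+\theta$ with $\gcd(j,h)=1$, $1\le h\le R$ and $|\theta|\le1/(hR)$.

For $h$ consecutive values of $a$, the points $ax$ are within $1/h$ of $h$ equally spaced points modulo $1$. At most $2\gamma h+3$ of these values lie in $E_x$. Hence $|E_x|\le R(4\gamma+6/h)$, which settles the case $h>12/\delta_0$.

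If $h\le12/\delta_0$, then $h\mid W$ and so $|\theta|>1/(64R)$. For $a\in E_x$, the number $a\theta$ is within $\gamma$ of $h^{-1}\mathbb Z$. It also lies in a fixed interval of length at most $1/h$. Since $2\gamma h<1$, at most two points of $h^{-1}\mathbb Z$ are relevant. Thus
$$|E_x|\le2(2\gamma/|\theta|+1)\le256\gamma R+2\le\delta_0R.$$

As $x$ runs through $\mathbb R/\mathbb Z$, the set $E_x$ changes at no more than $4R^2$ points, so there are at most $8R^2$ different sets $E_x$. Draw the entries of $\mathcal A$ independently and uniformly. By Hoeffding's inequality, the proportion of entries in a given $E_x$ exceeds $|E_x|/R+\delta_0$ with probability less than $(3R)^{-2}$. A union bound gives the list. □

Let $\ell$ be a parameter that is sufficiently large in terms of $\delta$. With $\lambda:=2/(c_0\delta_0^2)$ define
$$P_3:=\lambda\ell,\qquad P_2:=\lambda\log P_3,\qquad P_1:=\lambda\log P_2,\qquad R:=W\lceil P_1\rceil .$$
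Take $\mathcal A$ from Lemma 3.1, and let $\mathcal U_i$ be the set of primes in $(P_i,2P_i]$. We put $Q:=W\prod_{a\in\mathcal A}a$ and define lists of integers and radii by
$$\mathcal T_0:=(Q/a)_{a\in\mathcal A},\qquad H_0:=\frac Q{64R},$$
$$\mathcal T_i:=(ut)_{u\in\mathcal U_i,\ t\in\mathcal T_{i-1}},\qquad H_i:=2P_iH_{i-1}\qquad(i=1,2,3).$$
All entries of $\mathcal T_3$ lie in $[T,16T]$, where
$$T:=\frac{P_1P_2P_3Q}{2R}=4H_3 .$$
All entries of $\mathcal T_2$ divide
$$\Lambda:=Q\prod_{p\in\mathcal U_1}p\prod_{p\in\mathcal U_2}p .$$

We record the sizes, with implied constants depending on $\delta$. Since $\log Q=\mathcal O(\log^2P_1)=o(\log P_2)$, for large $\ell$ we have
$$P_3\le T\le\ell(\log\ell)^{1+o(1)},\qquad H_1\ge\tfrac12,\qquad 2H_2\le P_2^2,\qquad2H_3\le P_3^2.\tag{3}$$
By (2), we have $\Lambda=\ell^{\mathcal O(1)}$ and $\prod_{u\in\mathcal U_3}u\ge e^\ell$. All prime factors of $\Lambda$ are smaller than $P_3$. In the size of the final list the logarithms cancel:
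$$K:=|\mathcal T_3|\le|\mathcal A|\prod_{i=1}^3\frac{C_0P_i}{\log P_i}=\frac{|\mathcal A|\,C_0^3\lambda^3\ell}{\log P_1}=\mathcal O(\ell).\tag{4}$$

The list $\mathcal A$ can be found by trying all $R^{|\mathcal A|}=\ell^{o(1)}$ possibilities against the sets $E_x$. The construction is therefore deterministic and takes $\ell^{\mathcal O(1)}$ operations.

### 3.2 Collision Bounds

For real $y$, let $h_i(y)$ be the proportion of $t\in\mathcal T_i$ with $\langle y/t\rangle\le\gamma$. For an integer $m$, let $d_i(m)$ be the proportion of primes in $\mathcal U_i$ that divide $m$. By (2), we have $d_i(m)\le\log|m|/(c_0P_i)$ for $m\ne0$. With (3) and the choice of $\lambda$ this gives
$$d_i(m)\le\delta_0^2\quad\text{if}\quad\begin{cases}0<|m|\le2H_{i+1},&i=1,2,\\0<|m|\le e^{2\ell},&i=3.\end{cases}\tag{5}$$

The next lemma is the main step. It says that if $y$ is close to multiples of many entries, then a single integer near $y$ is divisible by many of the primes. There is no restriction on the size of $y$.

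**Lemma 3.2.** *For $i=1,2,3$ and all $y\in\mathbb R$,*
$$h_i(y)\le(i+1)\delta_0+\max\{d_i(m):m\in\mathbb Z,\ |m-y|\le H_i\}.$$

*Proof.* By construction, $h_i(y)$ is the average of $h_{i-1}(y/u)$ over $u\in\mathcal U_i$.

Let $i=1$ and $q:=Q/W$. By Lemma 3.1 with $x=y/(uQ)$, we have $h_0(y/u)\le2\delta_0$ unless $y$ is within $uH_0\le H_1$ of a multiple of $uq$. Since $2H_1<q$, at most one multiple $m$ of $q$ is within $H_1$ of $y$. All exceptional primes $u$ divide this $m$, which proves the case $i=1$.

Now let $i\in\{2,3\}$, and denote the maximum in the statement by $\Delta$. For each $u\in\mathcal U_i$, apply the previous case to $y/u$ and multiply the maximizing integer by $u$. This gives an integer $m_u$ with
$$u\mid m_u,\qquad|m_u-y|\le H_i,\qquad h_{i-1}(y/u)\le i\delta_0+d_{i-1}(m_u).$$
Let $\alpha$ be the average of $d_{i-1}(m_u)$ over $u$. It remains to show that $\alpha\le\Delta+\delta_0$.

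Choose $u,u'\in\mathcal U_i$ and $p\in\mathcal U_{i-1}$ independently and uniformly. The Cauchy–Schwarz inequality in $p$ gives
$$\alpha^2\le\Pr(p\mid m_u\text{ and }p\mid m_{u'}).$$
If $m_u\ne m_{u'}$, then $p$ must divide a nonzero integer of absolute value at most $2H_i$. By (5), these pairs contribute at most $\delta_0^2$. If $m_u=m_{u'}$, then $u'\mid m_u$, and for fixed $u$ this has probability at most $\Delta$. These pairs contribute at most $\alpha\Delta$. Hence $\alpha^2\le\delta_0^2+\alpha\Delta$, and so $\alpha\le\Delta+\delta_0$. □

**Lemma 3.3.**

(a) *If $T/2\le|y|\le e^\ell$, then $h_3(y)\le\delta$.*

(b) *If $u\in\mathcal U_3$ and the integer $z$ is not divisible by $u$, then $h_2(\Lambda z/u)\le\delta$.*

*Proof.* In (a), every integer $m$ within $H_3=T/4$ of $y$ satisfies $0<|m|\le e^{2\ell}$. Lemma 3.2 and (5) give $h_3(y)\le4\delta_0+\delta_0^2\le\delta$.

In (b), let $|m-\Lambda z/u|\le H_2$. The integer $um-\Lambda z$ has absolute value at most $H_3$, and it is nonzero because $u\nmid\Lambda z$. It is divisible by every prime of $\mathcal U_2$ that divides $m$. So $d_2(m)\le\delta_0^2$ by (5), and Lemma 3.2 gives $h_2(\Lambda z/u)\le3\delta_0+\delta_0^2\le\delta$. □

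We now scale the list to the block length. Let $\ell:=C_1L$ with a large constant $C_1$, and define
$$g:=\Big\lceil\frac{9B}{\gamma T}\Big\rceil,\qquad S:=gT,\qquad(s_1,\dots,s_K):=(gt)_{t\in\mathcal T_3}.\tag{6}$$
Then $9B/\gamma\le S\le9B/\gamma+T$. By (3), any $C_1$ that is large enough in terms of $\delta$ ensures
$$g\le B,\qquad N/g\le e^LT\le e^\ell.\tag{7}$$

**Theorem 3.4.** *Let $\delta=1/d$ with $d\in\mathbb N$, and let $\varepsilon>0$. There is $C=C(\delta,\varepsilon)$ such that, for all $B\le N$, the lengths (6) satisfy*
$$K\le CL,\qquad S\le s_l\le16S,\qquad S\le23040\,B/\delta+CL(\log L)^{1+\varepsilon},$$
*and have the following properties.*

(a) *If $S/2\le|k|\le N$, then $\operatorname{dist}(k,s_l\mathbb Z)\le9B$ for at most $\delta K$ indices $l$.*

(b) *The union of two intervals in $\Omega_N$ of length at most $9B$ is separated by all but at most $\delta K$ of the lengths.*

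(c) *If the frequencies of $f$ lie in $r$ such intervals, then $\big|\|f\|_*^2-\|f\|^2\big|\le(r-1)\delta\|f\|^2$.*

*Proof.* The size bounds follow from (3), (4) and (6).

For (a), the condition $\operatorname{dist}(k,gt\mathbb Z)\le9B$ implies $\langle(k/g)/t\rangle\le9B/S\le\gamma$. Apply Lemma 3.3(a) to $y=k/g$, using (7).

For (b), let $k$ be the difference of the left endpoints. Each $s_l$ separates either interval on its own. If $s_l$ fails to separate the union, then $k$ is within $9B$ of a nonzero multiple of $s_l$. In particular $|k|\ge S-9B\ge S/2$, and (a) applies.

For (c), write $f=f_1+\dots+f_r$ with disjoint spectra, each contained in one interval. On every grid, $\|f_i\|_{s_l}=\|f_i\|$. For $i\ne j$, the grid inner product of $f_i$ and $f_j$ vanishes if $s_l$ separates the union of their intervals. Otherwise it is at most $\|f_i\|\|f_j\|$ in absolute value. By (b), the total error is at most $\delta\sum_{i\ne j}\|f_i\|\|f_j\|\le(r-1)\delta\|f\|^2$. □

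**Corollary 3.5.** *Let $n\ge2$. Under (1), every union of $n$ intervals of length $B$ in $\Omega_N$ is separated by a length $s\le4\cdot10^5\,n^2B$. Conversely, if $N\ge n^2B$, some such union is not separated by any $s\le\lfloor n/2\rfloor^2B$.*

*Proof.* Apply Theorem 3.4(b) with $\delta=n^{-2}$ to all pairs of intervals. More than half of the lengths separate the union. Condition (1) gives $S\le23041\,n^2B$.

For the converse let $r:=\lfloor n/2\rfloor$. Take $r$ adjacent blocks covering $\{0,\dots,rB-1\}$ and $r$ blocks starting at $rB,2rB,\dots,r^2B$, and translate them into $\Omega_N$. Each of $1,\dots,r^2B$ is a difference of two elements of the union. □

*Remark 1.* Theorem 3.4(a) can be read as a robust CRT. Under (1), the $\mathcal O(L)$ moduli exceed the admissible remainder error by only a constant factor. They determine an integer in $\Omega_N$ up to that error, even if a fixed small proportion of the remainders is arbitrary.

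## 4 Recovery of Functions with Several Blocks

### 4.1 Algorithm for Functions with $n$ Blocks

Fix $n$ and use the lengths (6) with $\delta:=1/(600n^2)$. Let $\beta$ belong to $\alpha:=1/(144n)$ in Theorem 2.1. In view of (3) and (7), we can take $C_1$ so large, depending on $n$, that
$$X:=\lceil N/g\rceil+1\le e^{\beta\ell}.$$
Theorem 2.1 then applies to the primes $\mathcal U_3$ and the bound $X$.

From now on $\widehat{\mathbf A}_{s_l}$ denotes the DFT of the noisy samples. We cut $\{0,\dots,s_l-1\}$ into consecutive *arcs* of length $B$, of which the last may be shorter. We *mark* the $3n$ arcs on which $\widehat{\mathbf A}_{s_l}$ has the largest Euclidean norm.

An integer $\omega$ *matches* an arc if its residue modulo $s_l$ has cyclic distance less than $B$ from that arc. It matches the length $s_l$ if it matches one of the marked arcs. If $\omega$ and $\omega'$ match the same arc, then
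$$\operatorname{dist}(\omega-\omega',s_l\mathbb Z)\le3B.\tag{8}$$
A *candidate* is a multiple of $g$ in $\Omega_N$ that matches at least half of the lengths.

To find the candidates, write them as $g(y_0+\Lambda z)$ with $0\le y_0<\Lambda$. There are only $L^{\mathcal O(1)}$ values of $y_0$, so we can try all of them. For $u\in\mathcal U_3$ and $t\in\mathcal T_2$, the residue modulo $gut$ then depends only on $z\bmod u$, because $t\mid\Lambda$.

**Algorithm 1** (Recovery of $n$ frequency blocks)

**Input:** $n,B,N$ and noisy samples on the grids of lengths $s_1,\dots,s_K$.

**Output:** A set $\Gamma\subset\Omega_N$ and a function $\tilde f(x)=\sum_{\omega\in\Gamma}\tilde c_\omega e^{i\omega x}$.

1. Compute all $\widehat{\mathbf A}_{s_l}$ and mark the arcs.

*Identification of the blocks*

2. For $y_0=0,\dots,\Lambda-1$:
   - For each $u\in\mathcal U_3$, form the list $Z_u$ of all $z\in\{0,\dots,u-1\}$ such that $g(y_0+\Lambda z)$ matches at least a quarter of the lengths $gut$, $t\in\mathcal T_2$.
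   - For $j=1,\dots,24n$, run the algorithm of Theorem 2.1, where $r_u$ is the $j$-th entry of $Z_u$, or $0$ if there is none.
   - For each returned $z$, keep $g(y_0+\Lambda z)$ if it is a candidate.
3. Choose a maximal set of kept candidates with mutual distances greater than $3B$. Let $\Gamma$ consist of the frequencies in $\Omega_N$ within $4B$ of a chosen candidate.

*Estimation of the coefficients*

4. Let $\mathcal G$ be the set of indices $l$ for which $s_l$ separates $\Gamma$. For $\omega\in\Gamma$ set
$$\tilde c_\omega:=\frac1{|\mathcal G|}\sum_{l\in\mathcal G}\widehat A_{s_l}(\omega\bmod s_l).$$

### 4.2 Error, Runtime and Sample Bounds

**Lemma 4.1.** *For arbitrary input data, each list $Z_u$ has fewer than $24n$ entries, step 2 finds all candidates, and step 3 chooses fewer than $24n$ of them. Moreover, $|\mathcal G|\ge K/2$.*

*Proof.* Consider a list of $J$ lengths. Suppose that $24n$ integers each match at least $J/4$ of them, and that any two of these integers match a common marked arc for at most $\delta J$ of the lengths. By inclusion–exclusion, the number of marked arcs is at least
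$$24n\cdot\frac J4-\frac{(24n)^2}2\,\delta J>3nJ.$$
This is impossible, so every such family has fewer than $24n$ members.

Let $z\ne z'$ be entries of $Z_u$. If the corresponding integers match the same arc for the length $gut$, then (8) gives $\langle\Lambda(z-z')/(ut)\rangle\le3B/S\le\gamma$. By Lemma 3.3(b), this happens for a proportion at most $\delta$ of the $t\in\mathcal T_2$. Hence $|Z_u|<24n$.

Let $g(y_0+\Lambda z)$ be a candidate, so that $|z|\le X$. It matches half of all lengths, and therefore $z\bmod u\in Z_u$ for at least a third of the $u\in\mathcal U_3$. For some $j$, the residue $z\bmod u$ is the $j$-th entry of $Z_u$ for at least $|\mathcal U_3|/(72n)$ primes. All primes in $\mathcal U_3$ lie in $(P_3,P_3^2]$, so the product of these primes is at least $\Pi^\alpha$. Thus $z$ is returned.

Let $k$ be the difference of two candidates chosen in step 3. If $|k|<S/2$, then $\operatorname{dist}(k,s_l\mathbb Z)=|k|>3B$, and by (8) they never match the same arc. Otherwise they do so for at most $\delta K$ lengths, by Theorem 3.4(a). Hence fewer than $24n$ candidates are chosen.

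Finally, $\Gamma$ is a union of fewer than $24n$ intervals of length at most $9B$. By Theorem 3.4(b), the proportion of lengths that fail to separate it is at most $288n^2\delta<1/2$. □

Let $f\in\mathcal F(n,B,N)$, and suppose that the input consists of samples of $f+\eta$. Put $\sigma:=\|\eta\|_*$. Write $f=f_1+\dots+f_n$ with disjoint spectra, where the spectrum of $f_i$ lies in the $i$-th block $I_i$.

**Lemma 4.2.** *If $\|f_i\|>7\sigma$, then $I_i\subset\Gamma$.*

*Proof.* By Theorem 3.4(b), at least three quarters of the lengths separate $\bigcup_jI_j$. By Markov's inequality, at least three quarters satisfy $\|\eta\|_{s_l}\le2\sigma$. So at least half of the lengths have both properties. Fix one of these.

Each block meets at most three arcs modulo $s_l$. On one of the arcs met by $I_i$, the vector $\widehat{\mathbf A}_{s_l}$ therefore has norm at least
$$\|f_i\|/\sqrt3-2\sigma>2\sigma.$$
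At most $3n$ arcs meet a block, and the norm on every other arc is at most $2\sigma$. The arc just found is thus marked, and every element of $I_i$ matches it.

Since $g\le B$, the block $I_i$ contains a multiple of $g$, and this multiple is a candidate. By Lemma 4.1 and maximality, it is within $3B$ of a chosen candidate. Hence $I_i\subset\Gamma$. □

These lemmas give the recovery theorem.

**Theorem 4.3.** *Fix $n\ge1$ and $\varepsilon>0$. For all $B\le N$, all $f\in\mathcal F(n,B,N)$ and all noise $\eta$, Algorithm 1 returns a function $\tilde f$ with $\mathcal O(nB)$ terms such that*
$$\|f-\tilde f\|\le23\sqrt n\,\|\eta\|_* .$$
*It uses*
$$\mathcal O_{n,\varepsilon}\big(BL+L^2(\log L)^{1+\varepsilon}\big)$$
*samples, on equispaced grids that depend only on $n,B,N$, and*
$$\mathcal O_n(BL\log2B)+L^{\mathcal O_n(1)}$$
*operations. Under (1), the number of samples is $\mathcal O_n(BL)$.*

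*Proof.* Split $f=f_\Gamma+f'$ into the parts with frequencies inside and outside $\Gamma$. Lemma 4.2 gives $\|f'\|\le7\sqrt n\,\sigma$, and Theorem 3.4(c) gives $\|f'\|_*\le\sqrt2\,\|f'\|$.

For $l\in\mathcal G$, the vector $(\widehat A_{s_l}(\omega\bmod s_l))_{\omega\in\Gamma}$ differs from $(c_\omega)_{\omega\in\Gamma}$ by at most $\|f'+\eta\|_{s_l}$ in Euclidean norm. Averaging and using $|\mathcal G|\ge K/2$, we get
$$\|\tilde f-f_\Gamma\|\le\sqrt2\,\|f'+\eta\|_*\le(14\sqrt n+\sqrt2)\,\sigma.$$
Adding $\|f'\|$ proves the error bound.

The number of samples is at most $16KS$, which is bounded in Theorem 3.4. An FFT of any length $s$ costs $\mathcal O(s\log s)$ operations [4], so steps 1 and 4 take $\mathcal O_n(KS\log S)$ operations. The construction of the lengths and steps 2 and 3 take $L^{\mathcal O_n(1)}$ operations, because $\Lambda$, $P_3$, $K$ and $\log\Pi$ are all $L^{\mathcal O_n(1)}$. □

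*Remark 2.* The algorithm does not need to know the noise level, and it is exact for exact data. If $\eta$ is a function with an absolutely convergent Fourier series, then $\|\eta\|_*$ is at most the $\ell^1$ norm of its coefficients. The theorem therefore also covers approximately block sparse functions.

## 5 Lower Bounds

Consider fixed points $x_1,\dots,x_m$ with weights $w_j\ge0$ of sum $1$, and let $\|\eta\|_w^2:=\sum_jw_j|\eta(x_j)|^2$. We call this scheme *$\kappa$-stable* if some reconstruction map achieves $\|f-\tilde f\|\le\kappa\|\eta\|_w$ for all $f\in\mathcal F(1,B,N)$ and all noise $\eta$. Lower bounds for one block then hold for any number of blocks.

The samples of $f'$ can be regarded as noisy samples of $f$. Hence $\kappa$-stability implies
$$\|f-f'\|\le\kappa\|f-f'\|_w\qquad\text{for all }f,f'\in\mathcal F(1,B,N).\tag{9}$$
We test this with
$$\varphi(x):=B^{-1/2}\sum_{j=0}^{B-1}e^{i(\omega_0+j)x},\qquad\omega_0:=\min\Omega_N.$$
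For an integer $B\le k\le N-B$, both $\varphi$ and $e^{ikx}\varphi$ belong to $\mathcal F(1,B,N)$, and their squared distance is $2$. The same is true for all translates of $\varphi$. Note also that $\log(N/B-1)\ge L-4$ when $N\ge2B$.

### 5.1 Arbitrary Sampling Points

**Theorem 5.1.** *For every $\kappa\ge1$ there is $c>0$ such that every $\kappa$-stable scheme has $m\ge cBL$.*

*Proof.* By (9) and a dimension count, $m\ge B$. We may therefore assume that $L>8$.

Put $\varrho:=32\pi\kappa^2$ and $q:=\lceil4\pi\kappa\rceil$. For $\xi$ uniform in $[0,2\pi)$, let $\varphi_\xi:=\varphi(\cdot-\xi)$. Let $J$ be the set of indices $j$ for which $x_j$ is within $\varrho/B$ of $\xi$ modulo $2\pi$. Since $|\varphi(x)|^2\le\pi^2/(Bx^2)$ for $|x|\le\pi$, the quantities
$$|J|,\qquad\|\varphi_\xi\|_w^2,\qquad\sum_{j\notin J}w_j|\varphi_\xi(x_j)|^2$$
have expectations at most $m\varrho/(\pi B)$, $1$ and $\pi/\varrho$, respectively. Fix a $\xi$ for which each is at most four times its bound.

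Dirichlet's theorem gives a multiple $k$ of $B$ with $B\le k\le Bq^{|J|}$ such that $|1-e^{ikx_j}|\le2\pi/q$ for all $j\in J$. Then
$$\|(1-e^{ikx})\varphi_\xi\|_w^2\le\frac{16\pi^2}{q^2}+\frac{16\pi}\varrho<\frac2{\kappa^2}.$$
By (9) we must have $k>N-B$. Thus $|J|\log q\ge L-4\ge L/2$, and the claim follows from $|J|\le4m\varrho/(\pi B)$. □

*Remark 3.* The conclusion of [2] mentions an alternative choice of prime lengths and leaves its behaviour under noise for future work. For $\log N\le B\le\sqrt N$, the sample count given there is $\mathcal O(BL/\log B)$. By Theorem 5.1, the noise amplification of any such scheme, in the sense above, is unbounded as $B\to\infty$.

### 5.2 Equispaced Grids and Short Blocks

We now show that the threshold in (1) cannot be lowered to $L\log L/\log\log L$ times a small constant. The reason is that a surprisingly small integer can be close to a multiple of every $M\le Y$.

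**Lemma 5.2.** *Let $Y\ge16$, $0<\tau\le1$ and $M_1,\dots,M_r\in\mathbb N$, where $r\ge0$. There is a positive multiple $k$ of $B$ with $\operatorname{dist}(k,M\mathbb Z)\le\tau B$ for all integers $1\le M\le Y$ and all $M=M_l$, such that*
$$\log\frac kB\le C_2\frac Y{\log Y}\Big(\log\log Y+\log\Big(1+\frac Y{\tau B}\Big)\Big)+\sum_{M_l>Y}\log\Big(1+\frac{M_l}{\tau B}\Big).$$
*Here $C_2$ is an absolute constant.*

*Proof.* Let
$$G:=\prod_{p\le Y/\log Y}p^{\lfloor\log Y/\log p\rfloor},$$
and for each prime $Y/\log Y<p\le Y$ let $\mu_p:=p\cdot\operatorname{lcm}(1,\dots,\lfloor Y/p\rfloor)$. Every $M\le Y$ divides $G$ or one of the $\mu_p$. Chebyshev's estimates give $\log G=\mathcal O(Y/\log Y)$ and $\log(\mu_p/p)=\mathcal O(Y/p)$.

Let $\mu$ run through the $\mu_p$ and the $M_l>Y$. Apply Dirichlet's theorem to the numbers $BG/\mu$, with $q_\mu:=\lceil\mu/(\tau B)\rceil$. It gives $k=jBG$ with $1\le j\le\prod q_\mu$ and $\operatorname{dist}(k,\mu\mathbb Z)\le\tau B$ for all $\mu$.

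For $\mu=\mu_p$ we have $\log q_\mu\le\log(1+Y/(\tau B))+\mathcal O(Y/p)$. There are $\mathcal O(Y/\log Y)$ such primes, and by Mertens' theorem the sum of their reciprocals is $\mathcal O(\log\log Y/\log Y)$. Summing gives the bound. □

**Theorem 5.3.** *For all $\kappa,\Theta\ge1$ there is $c>0$ such that the following holds whenever $L\ge1/c$ and*
$$B\le c\,\frac{L\log L}{\log\log L}.$$

(a) *There are two disjoint intervals of length $B$ in $\Omega_N$ whose union is not separated by any $s\le\Theta B$.*

(b) *If a $\kappa$-stable scheme consists of equispaced grids of lengths $M_1,\dots,M_r$, with weights that are constant on each grid, then $\sum_lM_l\ge\Theta BL$.*

*Proof.* Put $\tau:=1/(4\kappa^2)$. Choose $\nu\ge\max(16,\Theta)$ such that $\log(1+x/\tau)\le x/(2\Theta)$ for all $x\ge\nu$. We apply Lemma 5.2 with $Y:=\nu B$.

The first term in its bound is $\mathcal O_{\kappa,\Theta}(Y\log\log Y/\log Y)$. This is $\mathcal O_{\kappa,\Theta}(\sqrt L)$ if $Y\le\sqrt L$, and $\mathcal O_{\kappa,\Theta}(cL)$ otherwise. For small $c$ it is therefore at most $L/4$, and we may also assume that $L\ge16$. We obtain
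$$\log\frac kB\le\frac L4+\frac1{2\Theta B}\sum_lM_l.\tag{10}$$

For (a), take $r=0$. Then (10) gives $B\le k\le N-B$. Every $s\le\Theta B$ has a multiple within $\tau B<B$ of $k$. So no such $s$ separates the union of $\{\omega_0,\dots,\omega_0+B-1\}$ and its translate by $k$.

For (b), let $M$ be one of the lengths and $b:=\operatorname{dist}(k,M\mathbb Z)$, so that $b\le\min(\tau B,M/2)$. On the grid of length $M$,
$$|(1-e^{ikx})\varphi(x)|=B^{-1/2}\,|1-e^{iBx}|\,\Big|\sum_{j=0}^{b-1}e^{ijx}\Big|.$$
Hence $\|(1-e^{ikx})\varphi\|_M^2\le4b/B\le\kappa^{-2}$. The same bound holds for $\|\cdot\|_w^2$, which is a convex combination of the squared grid norms. By (9) we must have $k>N-B$, so $\log(k/B)\ge L-4\ge3L/4$. Together with (10) this gives $\sum_lM_l\ge\Theta BL$. □

## 6 Conclusion

For a fixed number of blocks, separation by a DFT length of order $B$ becomes possible at the threshold $B=L(\log L)^{1+o(1)}$. The same threshold decides whether equispaced grids attain the optimal order $BL$ for stable nonadaptive recovery. Above it, an explicit list of lengths and a deterministic algorithm attain this order.

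Several questions remain open. Our upper and lower bounds on the threshold differ by a factor $(\log L)^{o(1)}$, and below the threshold we have not determined the exact order of the sample complexity. We have also not optimized the dependence on $n$ of the number of grids and of the runtime. Finally, the results are asymptotic. The constants in the construction are very large, and we report no numerical experiments. Whether a practical list of lengths with the same properties exists deserves further study.

## References

[1] M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz and E. Szemerédi. Construction of a thin set with small Fourier coefficients. *Bull. London Math. Soc.*, 22:583–590, 1990.

[2] S. Bittens. Sparse FFT for functions with short frequency support. *Dolomites Res. Notes Approx.*, 10:43–55, 2017.

[3] S. Bittens, R. Zhang and M. A. Iwen. A deterministic sparse FFT for functions with structured Fourier sparsity. *Adv. Comput. Math.*, 45:519–561, 2019. Theorem numbers refer to arXiv:1705.05256.

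[4] L. I. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.*, 18(4):451–455, 1970.

[5] D. Boneh. Finding smooth integers in short intervals using CRT decoding. *J. Comput. System Sci.*, 64(4):768–784, 2002.

[6] V. Cevher, M. Kapralov, J. Scarlett and A. Zandieh. An adaptive sublinear-time block sparse Fourier transform. *Proc. 49th STOC*, 2017. arXiv:1702.01286.

[7] O. Goldreich, D. Ron and M. Sudan. Chinese remaindering with errors. *IEEE Trans. Inform. Theory*, 46(4):1330–1338, 2000.

[8] M. A. Iwen. Combinatorial sublinear-time Fourier algorithms. *Found. Comput. Math.*, 10(3):303–338, 2010.

[9] K. Matomäki, M. Radziwiłł, X. Shao, T. Tao and J. Teräväinen. Singmaster's conjecture in the interior of Pascal's triangle. *Q. J. Math.*, 73(3):1137–1177, 2022. arXiv:2106.03335.

[10] G. Plonka and K. Wannenwetsch. A deterministic sparse FFT algorithm for vectors with small support. *Numer. Algorithms*, 71(4):889–905, 2016.

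[11] B. Saffari and R. C. Vaughan. On the fractional parts of $x/n$ and related sequences. II. *Ann. Inst. Fourier*, 27(2):1–30, 1977.

[12] W. Wang and X.-G. Xia. A closed-form robust Chinese remainder theorem and its performance analysis. *IEEE Trans. Signal Process.*, 58(11):5655–5666, 2010.

[13] L. Xiao, X.-G. Xia and W. Wang. Multi-stage robust Chinese remainder theorem. *IEEE Trans. Signal Process.*, 62(18):4772–4785, 2014. arXiv:1303.3251.
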